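# Honest Minimax Inference for Treatment Effects with Unverified Auxiliary Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary records can sharpen an estimate of the average treatment effect if they come from the study population. This paper determines what they are worth when that cannot be assumed. A confidence interval built from $n$ labeled records must keep its coverage for every fixed file of $m$ auxiliary records. It is judged by its length when the file is in fact a sample from the study population. Treatment and outcome are binary, and the overlap level is fixed.

For a covariate with $d$ values and $m\ge n^{1+\eta}$, with $\eta>0$ fixed, the minimax length has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n}+\frac dm\Big\}.$$

Now let the covariate have a density on $[0,1]^p$ bounded above and below, with an $\alpha$-Hölder propensity and $\beta$-Hölder outcome regressions. When $0<\alpha+\beta<p/2$, labeled records alone cannot give root-$n$ intervals. Apart from the boundary case $\max(\alpha,\beta)=p/4$, an unverified outcome-free file gives them exactly when
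$$\beta>p/4\qquad\text{and}\qquad m\gtrsim n^{(p+2\alpha)/(2\alpha+2\beta)}.$$
The propensity may be merely measurable. In the same smoothness range, the minimax length is determined for all $m\ge n^2$, for files with or without outcomes. Strictly inside the root-$n$ regions for outcome-free files, asymptotically honest intervals attain the length of the oracle Wald interval.

## 1 Introduction

An investigator with $n$ chart-reviewed records can often obtain many more from another hospital, an earlier year, or a claims database. The paper [S] shows how valuable such records can be. Suppose the covariate takes $d$ values and $m$ further treatment–covariate records come from the same population. The minimax root mean-squared error for the average treatment effect then has order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac d{(n+m)\log(en)}\Big\}.\tag{1}$$
The common-population assumption is often doubtful, and (1) gives no protection when it fails.

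This paper asks how much of the gain survives if validity may not depend on that assumption. Coverage is required for every auxiliary file, including a shifted, corrupted or synthetic one. One might expect no gain at all, since honest intervals typically cannot benefit from external data of unknown bias. Here the gain is polynomial, and it can be determined exactly.

For a finite alphabet and $m\ge n^{1+\eta}$, Theorem 1 shows that dropping the assumption changes (1) in two ways. The logarithm disappears, and a term $\sqrt d/n$ appears that no amount of auxiliary data removes. Labeled records alone permit root-$n$ estimation up to $d\asymp\sqrt n\log n$. A large unverified file permits honest root-$n$ inference up to $d\asymp n$.

Theorem 2 treats Hölder nuisance functions in dimension $p$, with covariate density bounded above and below. There the condition $\alpha+\beta\ge p/2$ of Robins et al. (2009) is necessary for root-$n$ inference from labeled records. An unverified file crosses this barrier with no new assumption for coverage. With an unrestricted propensity, the critical outcome smoothness falls from $p/2$ to $p/4$. If the file also contains outcomes, smoothness above $p/4$ of either nuisance function suffices. Corollary 1 gives the file size needed. Theorem 3 shows that, strictly inside the outcome-free root-$n$ regions, the oracle Wald length is attainable asymptotically.

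The upper bounds separate learning from checking. The file proposes a nuisance function, and the labeled records measure its discrepancy from the truth. Over $k$ cells, learning incurs squared error $k/n$, while measuring a small squared discrepancy incurs error only $\sqrt k/n$. The estimators are designed so that this measurable discrepancy controls their bias. The lower bounds hold the file fixed and move the study population in a direction that the labeled records cannot detect.

Section 2 reviews earlier work and Section 3 defines the experiment. Section 4 states the results, Section 5 gives the intervals, and Section 6 interprets them. Appendices A to C contain the proofs.

## 2 Related work

The finite-alphabet problem is due to Zeng et al. (2024). They bracketed its labeled-only risk within logarithmic factors. They also obtained mean-squared error $1/n+d/n^2$ for a variance-weighted effect when the covariate law is known. Tan and Syrgkanis (2026) report an estimator that closes the logarithmic gap, and [S, Theorem 4] proves (1) for all $n\ge1$, $m\ge0$ and $d\ge2$.

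Second-order bias corrections come from Robins et al. (2008), and the sign priors in Lemma 7 adapt those of Robins et al. (2009). Liu, Mukherjee and Robins (2020) use such corrections to detect that a nominal interval undercovers. Honest inference needs the reverse guarantee, an upper confidence bound on the entire bias.

Low (1997) and Cai and Low (2004) establish strong limits on adaptive intervals for linear functionals. Chen, Zhang and Ye (2021) prove a corresponding limit for combining an experiment with observational data of unknown bias. Confidence balls can adapt in part, by estimating the loss of a pilot fit (Li, 1989; Robins and van der Vaart, 2006). That idea underlies the certificates used here.

The discrepancy statistic is of the chi-square type analyzed by Acharya, Daskalakis and Kamath (2015). The multiscale version is related to testing in negative-order norms (Tang and Yang, 2023). Checking an untrusted description of a distribution with about $\sqrt d$ samples appears in Chiesa and Gur (2018) and Herman and Rothblum (2022). The fitting step of Algorithm 3 uses Blackwell's (1956) approachability argument. Lemma 8 uses moment matching, as in Wu and Yang (2016) and [S].

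The contribution here is the minimax interval length for the treatment effect under these coverage requirements, with matching converses. Table 1 gives the closest comparisons.

| Work | Auxiliary data | Trusted? | Guarantee |
|---|---|---|---|
| Robins et al. (2009) | none | – | Hölder lower bound |
| Chen et al. (2021) | observational sample | no | limits on adaptive intervals |
| [S] | $(X,A)$ records | yes | finite-alphabet minimax risk |
| This paper | $(X,A)$ or $(X,A,Y)$ records | no | minimax honest length in both models |

Table 1: Closest comparisons.

## 3 Model and experiment

A record is $O=(X,A,Y)$ with $A,Y\in\{0,1\}$. Write $e(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid X=x,A=a)$. The target is
$$\tau(P)=E\{\mu_1(X)-\mu_0(X)\},$$
which is the average treatment effect under consistency and conditional exchangeability.

**Assumption 1 (Overlap).** For a fixed $\epsilon\in(0,1/2)$, $\epsilon\le e\le1-\epsilon$.

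**Assumption 2 (Labeled sampling).** The labeled sample consists of $n\ge2$ independent records from $P$.

**Definition 1 (Model classes).** For $d\ge2$, $\mathcal M_d$ consists of all laws with $X\in[d]$ that satisfy Assumption 1.

For $\alpha,\beta\ge0$ and a fixed $B>1$, $\mathcal H(\alpha,\beta)$ consists of all laws that satisfy Assumption 1 and the following conditions:

- $X$ has a density on $[0,1]^p$ with values in $[1/B,B]$;
- $\|e\|_{C^\alpha}\le B$ and $\|\mu_a\|_{C^\beta}\le B$ for both arms.

The norm $C^t$ controls the derivatives up to order $\lceil t\rceil-1$ and the $(t-\lceil t\rceil+1)$-Hölder constants of the highest ones. Exponent zero imposes only measurability and boundedness. Throughout,
$$\sigma=\alpha+\beta,\qquad s=\min(\alpha,\beta),\qquad s'=\max(\alpha,\beta).$$

**Definition 2 (Auxiliary file).** A file $z$ is a list of $m\ge1$ records. It is *outcome-free* if they have the form $(X,A)$ and *complete* if they have the form $(X,A,Y)$. Let $P^\circ$ be the law of one such record under $P$. The file is *valid* if it is drawn from $(P^\circ)^{\otimes m}$ independently of the labeled sample.

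**Definition 3 (Honest interval).** Fix $\gamma\in(0,1/4]$. An interval $I$, computed from the labeled sample and the file, is honest over a class $\mathcal P$ if
$$\inf_{P\in\mathcal P}\ \inf_z\ P^{\otimes n}\{\tau(P)\in I\}\ge1-\gamma.$$

Honesty therefore holds for any mechanism that produces the file independently of the labeled sample.

**Definition 4 (Minimax length).** For $\chi\ge0$, let
$$L=\inf_{I\text{ honest}}\ \sup_{P,Q}\ E_{P^{\otimes n}\otimes Q^{\otimes m}}|I|,$$
where $P\in\mathcal P$ and $\chi^2(P^\circ\|Q)\le\chi$. Write $L_d(n,m,\chi)$ for $\mathcal M_d$. Write $L_{\alpha,\beta}(n,m)$ for $\mathcal H(\alpha,\beta)$ with $\chi=0$.

The class parameters are known. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\epsilon,\gamma,p,\alpha,\beta,B$ and on an arbitrary fixed $\eta>0$. They never depend on $n,m,d,\chi$, $P$ or the file.

## 4 Main minimax results

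**Theorem 1 (Finite-alphabet frontier).** For either type of file and all $n,m,d,\chi$,
$$L_d\gtrsim\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}n+\min\Big(\frac dm+\chi,\ \frac d{n^{1+\eta}}\Big)\Big\},$$
$$L_d\lesssim\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}n+\min\Big(\frac dm+\chi,\ \frac d{n\log(en)}\Big)\Big\}.$$
One interval attains the upper bound for all $\chi$. In particular, if $d/m+\chi\le d/n^{1+\eta}$, then
$$L_d(n,m,\chi)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}n+\frac dm+\chi\Big\}.$$

The Hölder result uses two rates:
$$\rho_n=n^{-2\sigma/(p+2\sigma)},\qquad \rho_{n,m}=n^{-1/2}+n^{-2\sigma/(p+4s)}+m^{-\sigma/(p+2s)}.$$
The first is the labeled-only lower bound of Robins et al. (2009).

**Theorem 2 (Hölder frontier).** Let $0<\sigma<p/2$.

(a) Suppose the file is complete, or is outcome-free with $\alpha\le\beta$. If $s'\ne p/4$, then for all $n,m$,
$$\min(\rho_{n,m},\rho_n)\lesssim L_{\alpha,\beta}(n,m)\lesssim\rho_{n,m}.$$
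Moreover, $L_{\alpha,\beta}\asymp\rho_{n,m}$ in each of these cases:

- $m\ge n^{2(p+2s)/(p+2\sigma)}$, which includes all $m\ge n^2$;
- $\alpha=0$ and $m\ge n^{1+\eta}$.

If $s'=p/4$, the same bounds hold with $n^{-1/2}\log n$ added to the upper bound.

(b) Suppose the file is outcome-free and $\alpha>\beta$. Then $L_{\alpha,\beta}\gtrsim\rho_n$ for all $m$, and $L_{\alpha,\beta}\asymp\rho_n$ for $m\ge n^2$.

**Corollary 1 (Sequence regimes).** Let $n\to\infty$ and $\chi=0$.

1. If $m\ge n^{1+\eta}$, then $L_d\to0$ if and only if $d=o(\min\{m,n^2\})$. Also, $L_d=O(n^{-1/2})$ if and only if $d=O(\min\{n,m/\sqrt n\})$.
2. Let $0<\sigma<p/2$ and $s'\ne p/4$. For outcome-free files, $L_{\alpha,\beta}=O(n^{-1/2})$ if and only if $\beta>p/4$ and $m\gtrsim n^{(p+2\alpha)/(2\sigma)}$. For complete files, the conditions are $s'>p/4$ and $m\gtrsim n^{(p+2s)/(2\sigma)}$.

The last result concerns the leading constant. Let $\kappa$ be the $(1-\gamma/2)$ standard normal quantile. Let
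$$V(P)=\operatorname{Var}(\mu_1-\mu_0)+E\Big\{\frac{\mu_1(1-\mu_1)}e+\frac{\mu_0(1-\mu_0)}{1-e}\Big\}$$
be the efficient variance for one labeled record (Hahn, 1998).

**Theorem 3 (Oracle length).** Let the file be outcome-free and let $n\to\infty$. Assume one of the following.

1. The class is $\mathcal M_d$, with $d=o(n)$ and $d/m+\chi=o(n^{-1/2})$.
2. The class is $\mathcal H(\alpha,\beta)$, with $\beta>p/4$, $\sigma<p/2$, $\chi=0$ and $m\ge n^{(p+2\alpha)/(2\sigma)+\eta}$.

Then there are intervals $I_n$ with $\liminf_n\inf_{P,z}P^{\otimes n}\{\tau(P)\in I_n\}\ge1-\gamma$. For files sampled as in Definition 4, they satisfy
$$\sqrt n\,|I_n|-2\kappa\sqrt{V(P)}\to0\quad\text{in probability}.$$
This convergence is uniform over $(P,Q)$ in case 1 and holds for each fixed $P$ in case 2.

## 5 The certified intervals

Fix an arm $a$ and put
$$T=1\{A=a\},\qquad \mu=\mu_a,\qquad w(x)=1/P(T=1\mid X=x),\qquad\theta=E\mu(X).$$
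Each algorithm returns an estimate $\hat\theta$ and a radius $R$. The interval for $\tau$ is centered at the difference of the two arm estimates. Its radius is the sum of the two radii, and it is intersected with $[-1,1]$.

Below, $\mathbb P_n$ is the labeled-sample average, $C$ is a sufficiently large constant, and
$$\delta_k=\sqrt k/n.$$
The expectation $E$ holds the file fixed, and $E_z$ averages over it.

**Definition 5 (Cellwise statistics).** Take a partition into $k$ cells $c$, scales $q_c>0$, vectors $t_c$, and vector-valued functions $\xi,\xi'$ of a record. All of these may depend on the file. Set
$$W_i=\Big(\frac{1\{X_i\in c\}\xi(O_i)-t_c}{\sqrt{q_c}}\Big)_c,\qquad W_i'=\Big(\frac{1\{X_i\in c\}\xi'(O_i)}{\sqrt{q_c}}\Big)_c,$$
$$\hat D=\frac{\sum_{i\ne j}\langle W_i,W_j\rangle}{n(n-1)},\qquad \hat S=\frac{\sum_{i\ne j}\langle W_i,W'_j\rangle}{n(n-1)}.$$
With $u_c=E[1\{X\in c\}\xi]-t_c$, the statistic $\hat D$ is unbiased for the *discrepancy*
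$$D=\sum_c|u_c|^2/q_c.$$

**Algorithm 1 (Finite alphabet).** Let $K_{ax}$ count the file records with treatment $a$ and covariate $x$. Put
$$q_{ax}=\frac{K_{ax}+1}{m+1}+\frac1{n\sqrt d},\qquad q_x=q_{ax},\qquad\bar q_x=q_{0x}+q_{1x},\qquad\hat w(x)=\min\{\bar q_x/q_x,\,1/\epsilon\}.$$
Apply Definition 5 with $\xi=(1-T\hat w,\,T)$, $t_x=(0,q_x)$ and $\xi'=(TY,0)$. Return
$$\hat\theta=\mathbb P_n(T\hat wY)+\hat S,\qquad R=C(n^{-1/2}+\delta_d+\hat D_+).$$

For continuous covariates, level $j$ consists of the $k_j=2^{jp}$ dyadic cubes. Fix a finest level $J$ with $k=k_J\le n^2$. Let $\phi_c$ be the vector of monomials of degree at most $\lceil s'\rceil$ in the rescaled coordinates of cube $c$, set to zero outside $c$. For finest-level cubes, put
$$G_c=kE(T\phi_c\phi_c^\top),\qquad h_c=kE\phi_c.$$
The density bounds and overlap give a known $C_0$ with $C_0^{-1}I\preceq G_c\preceq C_0I$ and $kE|\phi_c|\le C_0$.

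**Algorithm 2 (Local correction).** Estimate $G_c$ and $h_c$ by file averages. Project the estimates in Euclidean norm onto $\{C_0^{-1}I\preceq G\preceq C_0I\}$ and $\{|h|\le C_0\}$, obtaining $\hat G_c$ and $\hat h_c$. On cube $c$ put $\hat w=\phi_c^\top\hat G_c^{-1}\hat h_c$ and
$$\xi=\big(\phi_c(1-T\hat w),\,T\phi_c\phi_c^\top\big),\quad t_c=(0,\hat G_c/k),\quad\xi'=(\hat G_c^{-1}\phi_cTY,\,0),\quad q_c=1/k.$$
Return
$$\hat\theta=\mathbb P_n(T\hat wY)+\hat S,\qquad R=C(n^{-1/2}+k^{-\sigma/p}+\delta_k+\hat D_+).$$

The third algorithm fits the rougher nuisance function from the file. Put
$$(g,Z,g',Z')=\begin{cases}(w,\,1,\,\mu,\,TY),&\alpha\le\beta,\\(\mu,\,TY,\,w,\,1),&\alpha>\beta.\end{cases}$$
Then $g$ has smoothness $s$ and $g'$ has smoothness $s'$. For bounded $f$,
$$E[Zf(X)]=E[Tgf],\qquad E[Z'f(X)]=E[Tg'f],\qquad\theta=E[Tgg'].\tag{2}$$
The fit uses only $X$, $T$ and $Z$, so it needs file outcomes only when $\alpha>\beta$.

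**Algorithm 3 (Multiscale certificate).** Let $\Phi(x)$ stack the vectors $k_j^{1/4-s'/(2p)}\phi_c(x)$ over all cubes $c$ of all levels $j\le J$.

1. *Fit on the file.* Start with $S_0=0$. At record $t$, write $\langle S_{t-1},\Phi\rangle=\phi_c^\top v_c$ on each finest-level cube. Put $g_t=C_0^2\phi_c^\top v_c/|v_c|$ there, or zero if $v_c=0$. Update
$$S_t=S_{t-1}+\Phi(X_t)\{Z_t-T_tg_t(X_t)\}.$$
Set $\hat g=m^{-1}\sum_tg_t$.
2. *Measure on the labeled sample.* At each level $j$, apply Definition 5 with $\xi=\phi_c(Z-T\hat g)$ on $c$, $t_c=0$ and $q_c=1/k_j$. Call the resulting statistic $\hat D_j$ and its mean $D_j$. Put
$$\hat H=k^{-(s+s')/p}+\sum_{j\le J}k_j^{-s'/p}\sqrt{(\hat D_j)_+},\qquad N_k=\sum_{j\le J}k_j^{-s'/p}\sqrt{\delta_{k_j}}.$$
3. *Report.* Return $\hat\theta=\mathbb P_n(\hat gZ')$ and $R=C(\hat H+N_k)$.

**Proof roadmap.** Lemma 1 controls the cellwise statistics for every file, and Lemma 2 turns a bias bound of order $D$ into an honest radius. Lemmas 3 to 5 prove the bias bounds and show that a valid file has small discrepancy. Lemma 6 converts indistinguishable priors into length bounds. Lemmas 7 and 8 construct those priors.

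## 6 Interpretation and extensions

Table 2 compares the finite-alphabet regimes. The first two rows follow from (1) and concern estimation error. The last row concerns honest length with $m\ge n^{1+\eta}$.

| Information | Consistency | Root-$n$ accuracy |
|---|---|---|
| Labeled records only | $d=o(n\log n)$ | $d\lesssim\sqrt n\log n$ |
| Trusted file | $d=o((n+m)\log n)$ | $d\lesssim(n+m)\log n/\sqrt n$ |
| Unverified file | $d=o(\min\{m,n^2\})$ | $d\lesssim\min\{n,m/\sqrt n\}$ |

Table 2: Alphabet sizes that each source of information can handle.

The value of an unverified file saturates: beyond $m\asymp n\sqrt d$, further records do not improve the rate. The file also need not be exactly valid. Relative errors of size $r\le1/2$ in its cell probabilities contribute only $\chi\lesssim r^2$ to the length.

For a continuous example, take three covariates, Lipschitz outcome regressions and an arbitrary propensity. Labeled records alone force length at least of order $n^{-2/5}$. With $m\asymp n^{3/2}$ outcome-free records, an honest interval has length of order $n^{-1/2}$ whenever the file is valid. This is consistent with the classical lower bound. For each fixed file there remain populations on which the interval must widen, and the certificate widens it on them.

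Theorem 2 also shows which information matters. A file improves on $\rho_n$ only if it records the variable associated with the strictly rougher nuisance function.

**Limitations and future work.** The lower-bound terms that depend on $m$ use coverage for every fixed file. The remaining terms are necessary even if coverage is required only for files sampled from an arbitrary population. The Hölder bounds are not shown to match for files smaller than those listed in Theorem 2, and a logarithmic gap remains at $s'=p/4$. The labeled records must be a random sample from the target population, and the smoothness bounds must be known. The finite-sample constants are conservative.

# Appendices

## A Upper-bound ingredients

Write $P(c)=P(X\in c)$.

**Lemma 1 (Cellwise variance bounds).** In Definition 5, suppose that for a constant $M$,
$$|\xi|,|\xi'|\le M,\qquad q_c\ge1/(n\sqrt k),\qquad P(c)\le M(q_c+|u_c|).$$
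Put $\delta=\delta_k$ and $\lambda=n^{-1}\{\sum_cP(c)^2/q_c^2\}^{1/2}$. Then
$$\lambda^2\lesssim\delta(\delta+D),\qquad\operatorname{Var}\hat D\lesssim\lambda^2+\lambda D,\qquad\operatorname{Var}\hat S\lesssim n^{-1}+\lambda^2+\lambda D.$$
If also $P(c)\le Mq_c$ for all $c$, then $E\big|\sqrt D-\sqrt{\hat D_+}\big|\lesssim\sqrt\delta$.

*Proof.* The hypotheses give
$$n^2\lambda^2\lesssim k+\sum_c|u_c|^2/q_c^2\le k+n\sqrt k\,D,$$
which is the first claim. The Hoeffding decomposition is
$$\hat S-E\hat S=(\mathbb P_n-P)\{\langle W,EW'\rangle+\langle EW,W'\rangle\}+\mathrm{Rem},\tag{3}$$
with $E\,\mathrm{Rem}^2\le2\operatorname{tr}(\operatorname{Cov}W\operatorname{Cov}W')/\{n(n-1)\}$. Each covariance is dominated by a block-diagonal matrix whose block $c$ has trace at most $M^2P(c)/q_c$. Hence $E\,\mathrm{Rem}^2\lesssim\lambda^2$. The same decomposition and bound apply to $\hat D$.

Since $P(c)/q_c\le n\lambda$,
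$$\sum_cP(c)|u_c|^2/q_c^2\le n\lambda D.\tag{4}$$
Up to a constant, (4) bounds the variances of $\langle EW,W\rangle$ and $\langle EW,W'\rangle$. The remaining linear term satisfies
$$\operatorname{Var}\langle W,EW'\rangle\lesssim\sum_cP(c)^3/q_c^2\lesssim1+n\lambda D.$$
This proves both variance bounds.

If $P(c)\le Mq_c$, then $\lambda\lesssim\delta$, so $E|\hat D_+-D|\lesssim\delta+\sqrt{\delta D}$. When $D\le\delta$, use $|\sqrt x-\sqrt D|\le\sqrt{|x-D|}$. Otherwise use $|\sqrt x-\sqrt D|\le|x-D|/\sqrt D$. ∎

**Lemma 2 (Certified correction).** Suppose the hypotheses of Lemma 1 hold for every $P$ and file. Let $\hat\theta$ be $\hat S$ plus the sample average of a bounded function. Suppose $|E\hat\theta-\theta|\lesssim D+b_0$ for a known $b_0$. Then $R=C(n^{-1/2}+\delta+b_0+\hat D_+)$ satisfies
$$P^{\otimes n}(|\hat\theta-\theta|>R)\le\gamma/2,\qquad ER\lesssim n^{-1/2}+\delta+b_0+D.$$

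*Proof.* By Lemma 1, the standard deviation of $\hat D$ is $\lesssim\delta^{1/4}(\delta+D)^{3/4}$. Chebyshev's and Young's inequalities give $|\hat D-D|\le D/2+C'\delta$ outside an event of probability $\gamma/4$. In that case $D\le2\hat D_++2C'\delta$.

The standard deviation of $\hat\theta$ is $\lesssim n^{-1/2}+\delta+D$. A second application of Chebyshev's inequality gives the coverage claim. The length claim follows from $E|\hat D|\lesssim D+\delta$. ∎

**Lemma 3 (Finite alphabet).** Algorithm 1 is honest over $\mathcal M_d$. For files sampled as in Definition 4, its expected length is $\lesssim n^{-1/2}+\delta_d+d/m+\chi$.

*Proof.* Write $\nu_{ax}=P(X=x,A=a)$, $\nu_x=\nu_{ax}$ and $\bar\nu_x=P(X=x)$. Then $u_x=(\Delta_x,\nu_x-q_x)$, where $\Delta_x=\bar\nu_x-\nu_x\hat w(x)$. Overlap gives $\bar\nu_x\le(q_x+|u_x|)/\epsilon$, so Lemma 1 applies. Also,
$$E\hat\theta-\theta=-\sum_x\mu(x)\Delta_x+\sum_x\frac{\Delta_x\nu_x\mu(x)}{q_x}=\sum_x\mu(x)\frac{\Delta_x(\nu_x-q_x)}{q_x}.$$
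This has absolute value at most $D/2$. By Lemma 2, it remains to bound $E_zD$.

Put $F_x=\sum_a(\nu_{ax}-q_{ax})^2/q_{ax}$. Cauchy–Schwarz gives $F_x\ge(\bar\nu_x-\bar q_x)^2/\bar q_x$. We claim that $\Delta_x^2/q_x\lesssim F_x$. Empty cells have $\Delta_x=0$. For the others there are two cases.

*Case $\bar q_x\le2q_x/\epsilon$.* Clipping at $1/\epsilon$ moves a weight toward $w(x)$. Therefore
$$|\Delta_x|\le|\bar\nu_x-\nu_x\bar q_x/q_x|\le|\bar\nu_x-\bar q_x|+(2/\epsilon)|\nu_x-q_x|,$$
and the claim follows.

*Case $\bar q_x>2q_x/\epsilon$.* Here $|\Delta_x|\le\nu_x/\epsilon$, so $\Delta_x^2/q_x\lesssim q_x+F_x$. If $\nu_x>3q_x/2$, then $F_x\ge q_x/4$. Otherwise $\bar\nu_x\le3\bar q_x/4$, and $F_x\ge\bar q_x/16$. Either way $q_x\lesssim F_x$, which proves the claim.

Consequently,
$$D\lesssim\sum_xF_x=\sum_{a,x}\nu_{ax}^2/q_{ax}-2+\sum_{a,x}q_{ax}.$$
For $K\sim\operatorname{Bin}(m,r)$, one has $E\{(m+1)/(K+1)\}\le1/r$. The first sum therefore has expectation at most $1+\chi$. The last sum is at most $1+2d/m+2\delta_d$. ∎

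The next two lemmas use Taylor approximation. For $f\in C^t$ with $t\le s'$, there are piecewise polynomials $f_j$ at level $j$ with $\|f-f_j\|_\infty\lesssim\|f\|_{C^t}k_j^{-t/p}$. Telescoping and equivalence of norms on polynomials give
$$f=\sum_{j\le J}\ \sum_{c\text{ of level }j}\phi_c^\top b_c+(f-f_J),\qquad|b_c|\lesssim\|f\|_{C^t}k_j^{-t/p}.\tag{5}$$
Overlap gives $\|w\|_{C^\alpha}\lesssim1$. Let $\Pi$ be the orthogonal projection onto the span of the finest-level $\phi_c$, for the inner product $\langle f,f'\rangle_T=E(Tff')$.

**Lemma 4 (Local correction).** Algorithm 2 is honest over $\mathcal H(\alpha,\beta)$. With a valid file, its expected length is $\lesssim n^{-1/2}+k^{-\sigma/p}+\delta_k+k/m$.

*Proof.* Lemma 1 applies because $P(c)\le B/k$ and $k\le n^2$. Put $\Delta_c=E[\phi_c(1-T\hat w)]$ and $y_c=E(\phi_cTY)$. Since $\Pi\hat w=\hat w$,
$$\theta-E(T\hat wY)=\langle w-\hat w,\mu\rangle_T=k\sum_c\Delta_c^\top G_c^{-1}y_c+\langle w-\Pi w,\mu-\Pi\mu\rangle_T.$$
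The last term is $O(k^{-\sigma/p})$. Moreover, $E\hat S=k\sum_c\Delta_c^\top\hat G_c^{-1}y_c$ and $k|y_c|\le C_0$. Because $u_c=(\Delta_c,(G_c-\hat G_c)/k)$,
$$|E\hat\theta-\theta|\lesssim k^{-\sigma/p}+\sum_c|\Delta_c|\,|G_c-\hat G_c|\lesssim k^{-\sigma/p}+D.$$
So Lemma 2 applies.

Next, $k\Delta_c=h_c-G_c\hat G_c^{-1}\hat h_c$, which gives $k|u_c|\lesssim|\hat h_c-h_c|+|\hat G_c-G_c|$. For a valid file, each term on the right has second moment $\lesssim k/m$, since projection does not increase the error. Hence $E_zD\lesssim k/m$. ∎

**Lemma 5 (Multiscale certificate).** Let $0<s'<p/2$, and let $H$ be $\hat H$ with each $\hat D_j$ replaced by $D_j$. For every $P$, every file and every $f\in C^{s'}$,
$$|E[(Z-T\hat g)f]|\lesssim\|f\|_{C^{s'}}H,\qquad E|\hat H-H|\lesssim N_k.\tag{6}$$
For a valid file,
$$E_zH\lesssim k^{-(s+s')/p}+k^{1/2-s'/p}/\sqrt m,\qquad E_zD_J\lesssim k/m.\tag{7}$$
Algorithm 3 is honest, and its expected length is $\lesssim E_zH+N_k$.

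*Proof.* For every file, $\hat g$ is bounded and $\Pi\hat g=\hat g$. By (2) and the lower bound on $G_c$,
$$\|g-\hat g\|_T^2=k\sum_{c\text{ of level }J}u_c^\top G_c^{-1}u_c+\|g-\Pi g\|_T^2\lesssim D_J+\|g-\Pi g\|_T^2.\tag{8}$$
Insert (5) into $E[(Z-T\hat g)f]$. At level $j$, Cauchy–Schwarz gives $\sum_c|u_c|\le\sqrt{D_j}$. By (8), the remainder $f-f_J$ contributes at most a constant times
$$\|f\|_{C^{s'}}\,k^{-s'/p}\big(\sqrt{D_J}+k^{-s/p}\big).$$
This proves the first part of (6). The second part is Lemma 1, summed over levels.

By (2), $\theta-E\hat\theta=E[(Z-T\hat g)g']$. The standard deviation of $\hat\theta$ is $\lesssim n^{-1/2}\le N_k$. Markov's inequality and (6) now give honesty and the length bound.

For (7), put $\Gamma=\sum_{j\le J}k_j^{1/2-s'/p}\asymp k^{1/2-s'/p}$, so that $|\Phi|^2\lesssim\Gamma$. Given the earlier file records, $\langle S_{t-1},S_t-S_{t-1}\rangle$ has mean
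$$\sum_{c:\,v_c\ne0}\Big\{v_c^\top E(\phi_cZ)-C_0^2\frac{v_c^\top G_cv_c}{k|v_c|}\Big\}\le\sum_c\Big\{\frac{C_0|v_c|}k-\frac{C_0|v_c|}k\Big\}=0.$$
Hence $E_z|S_m|^2\lesssim m\Gamma$.

The conditional means of the increments sum to $mE[\Phi(Z-T\hat g)]$. Subtracting this sum from $S_m$ leaves a martingale with second moment $\lesssim m\Gamma$. Therefore
$$E_z\sum_{j\le J}k_j^{-1/2-s'/p}D_j=E_z\big|E[\Phi(Z-T\hat g)]\big|^2\lesssim\Gamma/m.$$
The term $j=J$ gives $E_zD_J\lesssim k/m$. Cauchy–Schwarz gives $E_z\sum_jk_j^{-s'/p}\sqrt{D_j}\lesssim\Gamma/\sqrt m$. ∎

## B Common-file lower bounds

**Lemma 6 (Transfer to interval length).** Draw $P_0$ from a finitely supported prior on the class. Draw $z\sim Q^{\otimes m}$, where $Q$ may depend on $P_0$ and $\chi^2(P_0^\circ\|Q)\le\chi$. Given $z$, draw $P_1$ from any finitely supported prior on the class.

Let $\mathbf P_i$ be the joint law of $z$ and a labeled sample from $P_i$, and let $\tau_i(z)=E\{\tau(P_i)\mid z\}$. Suppose that, for $i=0,1$,
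$$\operatorname{TV}(\mathbf P_0,\mathbf P_1)\le\tfrac18,\qquad\Pr\{|\tau_1(z)-\tau_0(z)|\ge\Delta\}\ge\tfrac78,\qquad E|\tau(P_i)-\tau_i(z)|\le v.$$
Then $L\ge(\Delta-32v)/8$. Consequently $L\gtrsim n^{-1/2}$ always, and $L\gtrsim\Delta$ whenever $v\lesssim n^{-1/2}$.

*Proof.* Let $I$ be honest. By Markov's inequality, $\tau_i(z)$ is within $16v$ of $I$ with $\mathbf P_i$-probability at least $1-\gamma-1/16$. Under $\mathbf P_0$, both of these events and the separation event hold with probability at least
$$1-2\gamma-\tfrac18-\tfrac18-\tfrac18\ge\tfrac18.$$
On their intersection, $|I|\ge\Delta-32v$.

For the floor, let $X$ be uniform. Let $P_0$ have $e=\mu_0=\mu_1=1/2$, and let $P_1$ raise $\mu_1$ by a small multiple of $n^{-1/2}$. Pinsker's inequality gives the total-variation bound, and $v=0$. Thus $L\gtrsim n^{-1/2}$. The last claim follows from $\Delta\le8L+32v$. ∎

The remaining constructions use $k$ cells and set $\mu_0=1/2$.

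- In $\mathcal M_d$, the cells are letters and $\psi=1$.
- In $\mathcal H(\alpha,\beta)$, the cells are the dyadic cubes of one level. On each, $\psi$ is a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and interior support.

Amplitudes $a,b$ are *admissible* if they are at most a small constant $c_0\le1/8$. In the Hölder case they must also satisfy $a\le c_0k^{-\alpha/p}$ and $b\le c_0k^{-\beta/p}$. Integrals below denote averages over a cell.

**Lemma 7 (Sign priors).** Let $k\ge n$ and let $a,b$ be admissible. There is a constant $c_1>0$ such that $L\gtrsim ab$ in each of these cases:

1. $(a+b)^2\le c_1\delta_k$;
2. the file is outcome-free and $a(a+b)\le c_1\delta_k$;
3. $ab\le c_1\delta_k$ and $m(a+b)^2\le c_1k$.

*Proof.* Let $X$ be uniform on the union of the cells. Give each cell a pair $(\omega,\omega')\in\{-1,0,1\}^2$, and set
$$e=\frac12+a\omega\psi,\qquad\mu_1=\frac12+\frac{b\omega'\psi}{1+2a\omega\psi}.$$
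Each perturbation is its amplitude times a rescaled bump with uniformly bounded derivatives. These laws therefore belong to the class when $c_0$ is small.

Relative to independent fair $(A,Y)$, the conditional likelihood of a record is
$$1+\omega f+\omega'f',\qquad f=2a\psi(2A-1),\qquad f'=2b\psi A(2Y-1).\tag{9}$$
For $\omega=\pm1$, the average effect in the cell is
$$b\omega'\int\frac{\psi}{1-4a^2\psi^2}-2ab\,\omega\omega'\int\frac{\psi^2}{1-4a^2\psi^2}.\tag{10}$$

*Step 1: the priors.* In every case the file is valid for $P_0$, and cells are independent given the file.

In cases 1 and 2, $P_1$ takes $\omega=\omega'$ to be a fair sign. In case 1, $P_0$ has $\omega=\omega'=0$. In case 2, $P_0$ has $\omega=0$ and a fair sign $\omega'$. In both cases the file is independent of the signs. By (10), $|\tau_1-\tau_0|\gtrsim ab$.

In case 3, $P_0$ has independent fair signs $\omega,\omega'$. By (9), the mutual information between one cell's pair and the file is at most $4m(a+b)^2/k$. Call a cell *good* if each of its four sign pairs has posterior probability at least $1/8$. For small $c_1$, Pinsker's and Markov's inequalities show that each cell is good with probability at least $15/16$. So at least half the cells are good with probability at least $7/8$.

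To define $P_1$ in case 3, start from the posterior of $P_0$. In each good cell, add $\omega\omega'/8$ to the probability of $(\omega,\omega')$. This preserves both marginals and raises $E(\omega\omega')$ by $1/2$. By (10), $|\tau_1(z)-\tau_0(z)|\gtrsim ab$ when half the cells are good.

*Step 2: indistinguishability.* Condition on the file and the labeled covariates. In a cell with $K$ labeled records, expand the product of the likelihoods (9) into $3^K$ monomials. The following monomials have equal expectations under the two priors:

- those of degree at most one, in all cases;
- those with no factor $f$, in case 2;
- those with no factor $f$ or no factor $f'$, in case 3.

Let $\zeta$ equal $(a+b)^2$, $a(a+b)$ and $ab$ in the three cases. Every other monomial has absolute value at most $4\zeta$. The two mixture likelihoods thus differ by at most $8\zeta\,3^K1\{K\ge2\}$, and both are at least $2^{-K}$. Bounding each cell's Kullback–Leibler divergence by its chi-square divergence gives
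$$\operatorname{KL}(\mathbf P_1\|\mathbf P_0)\le64k\zeta^2\,E\Big[\binom K2 18^K\Big]\lesssim\frac{n^2\zeta^2}k\le c_1^2.$$
The middle step uses $K\sim\operatorname{Bin}(n,1/k)$ and $k\ge n$. So the total variation is at most $1/8$ for small $c_1$.

Given the file, each target is an average of $k$ independent bounded terms. Hence $v\lesssim k^{-1/2}\le n^{-1/2}$, and Lemma 6 applies. ∎

**Lemma 8 (Unrevealed cells).** Work in $\mathcal M_d$ with $k\le d-1$ and $0<t\le1$, or in $\mathcal H(0,\beta)$ with $t=1$. Let $b$ be admissible and let $t/k\le n^{-1-\eta}$. If $mt\le k/16$ or $3t\le\chi$, then $L\gtrsim tb$.

*Proof.* Spread mass $t/k$ uniformly on each cell. Put any remaining mass on one further letter, where $e=\mu_1=1/2$. Let $r=\lceil4/\eta\rceil$ and $\ell=(1-2\epsilon)/r$.

Under $P_0$, each cell independently draws $j\sim\operatorname{Bin}(r,1/2)$ and an independent fair sign $\omega'$. It has $e=\epsilon+j\ell$ and $\mu_1=1/2+b\omega'\psi$. Define $h=(-1)^j\epsilon/e\in[-1,1]$. An $r$th finite difference annihilates polynomials of degree below $r$, so
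$$E\{h\,e\,F(e)\}=0\quad\text{for every polynomial }F\text{ of degree below }r.\tag{11}$$
On the other hand,
$$Eh=\epsilon2^{-r}\int_0^1x^{\epsilon-1}(1-x^\ell)^r\,dx>0.$$

If $mt\le k/16$, use a valid file and call a cell *unrevealed* when no file record falls in it. By Markov's inequality, at least half the cells are unrevealed with probability at least $7/8$.

If instead $3t\le\chi$, draw the file from the law with the same covariate distribution and independent fair $(A,Y)$. The chi-square divergence of $P_0$ from this law is at most $3t$. Call every cell unrevealed.

In either case, cells are independent given the file, and unrevealed cells retain their prior. Obtain $P_1$ from the posterior of $P_0$ by setting $E(\omega'\mid e)=h$ in the unrevealed cells. Then $\tau_1(z)-\tau_0(z)\gtrsim tb$ with probability at least $7/8$. Also $v\lesssim t/\sqrt k\le n^{-1/2}$.

Consider an unrevealed cell with $K\le r$ labeled records, of which $K_1$ are treated. Given the covariates, its likelihood is $e^{K_1}(1-e)^{K-K_1}$ times a function of $\omega'=\pm1$. That function is affine in $\omega'$, and it is constant if $K_1=0$. By (11), the two mixture likelihoods agree.

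The total variation is therefore at most the probability that some cell receives more than $r$ labeled records. This is at most
$$k(nt/k)^{r+1}\le n^{1-\eta r}\le1/8.$$
Lemma 6 completes the proof. ∎

## C Proofs of the main results

**Proof of Theorem 1.** By (1) with $m=0$ and Chebyshev's inequality, there is an honest labeled-only interval of length $\lesssim n^{-1/2}+d/\{n\log(en)\}$. Intersect it with the interval of Lemma 3, constructing each with error probability $\gamma/2$. This proves the upper bound.

Lemma 6 gives the lower bound $n^{-1/2}$, which dominates $\sqrt d/n$ when $d<n$. For $d\ge n$, apply Lemma 7(1) with $k=\min(d,n^2)$ and $a=b=c\sqrt{\delta_k}$, for a small constant $c$. This gives $L_d\gtrsim\min(1,\sqrt d/n)$.

Finally, apply Lemma 8 with $k=d-1$, $b=c_0$ and
$$t=\min\big\{1,\ k/n^{1+\eta},\ \max(k/(16m),\,\chi/3)\big\}.$$
The three bounds together give the stated lower bound. ∎

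**Proof of Theorem 2.** For the upper bound in (a), use Algorithm 3 with the largest $k=k_J$ satisfying
$$k\le\min\{n^{2p/(p+4s)},\ m^{p/(p+2s)}\}.$$
Both $k^{1/4}/\sqrt n$ and $\sqrt{k/m}$ are then at most $k^{-s/p}$. By (7), $E_zH\lesssim k^{-\sigma/p}$.

The sum $N_k=n^{-1/2}\sum_jk_j^{1/4-s'/p}$ is geometric. It is $\lesssim n^{-1/2}+k^{-\sigma/p}$ when $s'\ne p/4$, and $\lesssim n^{-1/2}\log n$ when $s'=p/4$. Lemma 5 gives the upper bound.

For (b), use Algorithm 2 with the largest $k=k_J\le n^{2p/(p+2\sigma)}$. When $m\ge n^2$, one has $k/m\le\delta_k$. Lemma 4 then gives length $\lesssim\rho_n$.

For the lower bounds, take $a=ck^{-\alpha/p}$ and $b=ck^{-\beta/p}$ with $c$ small. In each row of the following table, $k$ is the smallest $k_j$ at or above the listed value. Since $\sigma<p/2$, each choice has $k\ge n$.

| Result applied | Lower limit for $k$ | Bound obtained |
|---|---|---|
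| Lemma 7(1) | $n^{2p/(p+4s)}$ | $n^{-2\sigma/(p+4s)}$ |
| Lemma 7(3) | $\max\{m^{p/(p+2s)},\,n^{2p/(p+2\sigma)}\}$ | $\min\{m^{-\sigma/(p+2s)},\,\rho_n\}$ |
| Lemma 8, for $\alpha=0$ and $m\ge n^{1+\eta}$ | $16m$ | $m^{-\beta/p}$ |
| Lemma 7(2), in case (b) | $n^{2p/(p+2\sigma)}$ | $\rho_n$ |

The hypotheses follow by substitution, using $a+b\le2ck^{-s/p}$, and $a(a+b)\le2ab$ in the last row. Together with the floor in Lemma 6, these prove all the lower bounds. Finally, $m^{-\sigma/(p+2s)}\le\rho_n$ exactly when $m\ge n^{2(p+2s)/(p+2\sigma)}$. ∎

**Proof of Corollary 1.** Part 1 follows directly from Theorem 1. For part 2, note three facts:

- $\sqrt n\rho_n\to\infty$, because $\sigma<p/2$;
- $2\sigma/(p+4s)\ge1/2$ exactly when $s'\ge p/4$;
- $m^{-\sigma/(p+2s)}\lesssim n^{-1/2}$ exactly when $m\gtrsim n^{(p+2s)/(2\sigma)}$.

Also, $\beta>p/4$ forces $\alpha<\beta$. Now apply Theorem 2. ∎

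**Proof of Theorem 3.** In each case we construct a quantity $U$ depending on $(P,z)$, a statistic $\hat U$, a threshold $t_n$, and estimators $\hat\tau,\hat V$ with three properties.

- (I) If $U>2t_n$, then $\hat U>t_n$ with probability tending to one, uniformly.
- (II) If $U\le2t_n$, then uniformly $\sqrt n(\hat\tau-\tau)=\sqrt n(\mathbb P_n-P)F+o_P(1)$ and $\hat V=\operatorname{Var}F+o_P(1)$, for a uniformly bounded function $F$.
- (III) For files sampled as in Definition 4, $\max(U,\hat U)\le t_n$ with probability tending to one, and $\operatorname{Var}F-V(P)\to0$ in probability.

Report $[-1,1]$ if $\hat U>t_n$. Otherwise report $\hat\tau\pm\kappa(\sqrt{\hat V}+\varepsilon_n)/\sqrt n$. Here $\varepsilon_n\ge n^{-1/8}$ tends to zero slowly enough to dominate the remainder in (II) and the error of $\sqrt{\hat V}$.

If $U>2t_n$, coverage follows from (I). If $U\le2t_n$, it follows from the Berry–Esseen theorem when $\operatorname{Var}F\ge\varepsilon_n^4$, and from Chebyshev's inequality otherwise. Property (III) gives the length.

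*Case 1.* Use the estimator of Algorithm 1. Let $U$ and $\hat U$ be the maxima of $D$ and $\hat D$ over the two arms. Choose $t_n$ with
$$\delta_d+d/m+\chi\ll t_n\ll n^{-1/2}.$$
Lemma 1 and Chebyshev's inequality give (I). The bound on $E_zD$ in Lemma 3, together with $E|\hat D|\lesssim D+\delta_d$, gives the first part of (III).

Suppose $U\le2t_n$. The bias and the remainder in (3) are then $O_P(t_n)$. The linear term of $\hat\theta$ differs from the efficient score $\mu+Tw(Y-\mu)$ by a constant plus
$$T(\hat w-w)(Y-\mu)+(1-T\hat w)\,\mu\,\frac{\nu_X-q_X}{q_X}+TY\frac{\Delta_X}{q_X}.$$
By (4), this expression has second moment
$$\lesssim\sum_x|\Delta_x|+n\lambda D\lesssim\sqrt{t_n}+nt_n^2\to0.$$
So $F$ can be taken to be the difference of the two efficient scores, whose variance is $V(P)$.

On $\mathcal M_d$, the functional $V$ is Lipschitz in the $\ell_1$ norm of the probability table, because overlap bounds its partial derivatives. Let $\hat V$ be its value at a member of $\mathcal M_d$ closest to the empirical table. The error is $O_P(\sqrt{d/n})=o_P(1)$, which completes (II).

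*Case 2.* Choose a noninteger $\beta'\in(p/4,\beta)$ and take $k\asymp n^{p/(2\alpha+2\beta')}$. For $\beta'$ close enough to $\beta$, the assumption on $m$ gives $k^{1+2\alpha/p}=o(m)$. Run the first two steps of Algorithm 3 with $(s,s')=(\alpha,\beta')$ and write $\hat w=\hat g$. Let $U$ and $\hat U$ be the maxima of $H$ and $\hat H$ over the arms. Lemma 5 gives $E|\hat U-U|\lesssim n^{-1/2}$ for every file, and $E_zU\lesssim n^{-1/2}$ for a valid file.

Split the labeled sample in half. On each half, fit $\hat\mu$ by least squares over the $C^\beta$ ball, using the records in the given arm. This ball is compact in $C^{\beta'}$. The fit is therefore uniformly consistent in $L_2$, and by compactness also in $C^{\beta'}$. Choose $\iota_n\to0$ so that $\|\hat\mu-\mu\|_{C^{\beta'}}\le\iota_n$ with probability tending uniformly to one. Put $t_n=(n\iota_n)^{-1/2}$. Since $t_n\gg n^{-1/2}$, Markov's inequality gives (I) and the first part of (III).

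Estimate $\theta$ by averaging $\hat\mu+T\hat w(Y-\hat\mu)$, evaluating each record with the fit from the other half. If $U\le2t_n$, then (6) bounds the conditional bias by $O_P(\iota_nt_n)=o_P(n^{-1/2})$. The centered average of $(1-T\hat w)(\hat\mu-\mu)$ over each half is also $o_P(n^{-1/2})$. Thus (II) holds with $F$ equal to the difference between arms of $\mu+T\hat w(Y-\mu)$, and with $\hat V$ the sample variance of its fitted version.

For a fixed $P$ and a valid file, (7) gives $E_zD_J\to0$. Piecewise polynomials are dense in $L_2$, so $\|w-\Pi w\|_T\to0$. By (8), $\|\hat w-w\|_T\to0$ in probability. Hence $\operatorname{Var}F\to V(P)$, which completes (III). ∎

## References

[S] Manuscript on the minimax value of outcome annotation in a finite-alphabet causal experiment; the starting point of this paper.

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.

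Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*

Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. Preprint.

Chiesa, A. and Gur, T. (2018). Proofs of proximity for distribution testing. *ITCS*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*.

Herman, T. and Rothblum, G. N. (2022). Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.*

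Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *AISTATS*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
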